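# Data-driven Linear MPC without Covering: Sharp Average-Case Data Bounds on Any Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lookup policies replace the online optimization in Model Predictive Control (MPC) with stored solutions. Their guarantees typically require the stored states to cover the state space, which takes exponentially many solves in the dimension $n$. We show that no cover is needed for linear dynamics and convex costs within a constant factor of a quadratic, if performance is averaged over a uniformly distributed initial state. On every convex body of initial states, a signed combination of $n^{O(\beta^{-1}\log(1/\beta))}$ stored trajectories has expected cost at most $1+\beta$ times that of the offline solver. This exponent is optimal, up to a constant factor, among all methods that see only solver outputs. Convex constraints that the data satisfy with a fixed relative margin hold with any fixed probability below one, from at most quasi-polynomially many solves. Exponentially many solves are necessary if stored inputs may only be combined convexly, if the guarantee must hold at every state, or if convexity is dropped. Our weights come from a Kähler–Einstein diffusion on the set of initial states. They are explicit for boxes; for general sets we prove that they exist.

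## 1. Introduction

Model Predictive Control handles constraints by solving an optimal control problem whenever a decision is due (Mayne, 2014). When this is too slow, one can solve many instances in advance and reuse the answers. The value of that remedy depends on how the required number of instances grows with the state dimension $n$.

Explicit MPC stores the exact solution map of a quadratic program (Bemporad et al., 2002), whose size can be exponential in the number of constraints. Neural approximations can be validated after training (Hertneck et al., 2018), but validation does not say how much data will be needed. Kernel interpolation (Tokmak et al., 2023) and max-plus methods (Gaubert et al., 2011) have a priori bounds that are exponential in $n$. Our starting point is Castellano, Pan and Mallada (2025), who store solutions of a tightened problem and select among them by a regularized nearest-neighbor rule. They treat nonlinear systems and every initial state, and their sample complexity is governed by a covering number of the state set. Later work admits online refinement (Pan et al., 2026a) and non-expert data (Pan et al., 2026b). It also relies on coverage, and leaves scalability to high dimensions open.

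We determine how much data is needed for **convex problems on average**. The dynamics are linear, the cost is convex and within a factor $\kappa$ of a quadratic, and the initial state is uniform on an arbitrary convex body. Our contributions are as follows.

1. We give a nonparametric policy with expected relative gap $\beta$ from $n^{O((\kappa/\beta)\log(\kappa/\beta))}$ solves. The bound involves no Lipschitz constant, discount factor, horizon or input dimension.
2. With constraints tightened offline, the policy is feasible with probability $1-\delta$. For a fixed relative margin and accuracy, the number of solves is at most quasi-polynomial. It is polynomial for Euclidean margins and a fixed horizon.
3. We prove that the exponent $\beta^{-1}\log(1/\beta)$ is necessary for every method that sees only solver outputs, however it chooses its queries.
4. We show that signed weights, averaging and convexity are each needed to avoid exponential data.

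Smoothing a function and estimating its low-order coefficients is a classical learning technique for product measures (Linial et al., 1993; Chandrasekaran et al., 2024). Bizeul and Klartag (2025) obtain polynomial upper and lower bounds for Lipschitz regression, with upper bounds that require the measure to admit good polynomial approximation. Smoothing of MPC laws is studied by Pfrommer et al. (2024), and linear combinations of stored trajectories go back to Willems et al. (2005). Our solution map need not be continuous, and our measure has no product structure. We therefore replace polynomials by eigenfunctions of the moment-measure diffusion, which is due to Kolesnikov (2014) and Klartag (2014); see also Fathi (2019).

**Section 2** states the problem and **Section 3** describes the offline solves. **Section 4** defines and analyzes the policy. **Section 5** gives its sample complexity and **Section 6** the lower bounds. Full proofs are in the appendices.

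## 2. Preliminaries

A *trajectory* is a vector $z=(x_0,u_0,\dots,u_{T-1},x_T)$ with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $x_{t+1}=Ax_t+Bu_t$. Trajectories form a linear space. We consider

$$J(x)\triangleq\min\{\Phi(z):\ z\text{ is a trajectory},\ x_0=x,\ Cz\in\mathbb Y\},\qquad x\in\mathbb X, \tag{1}$$

where $C$ is linear. The usual state and input constraints correspond to $Cz=(u_0,x_1,\dots,u_{T-1},x_T)$ and $\mathbb Y=(\mathbb U\times\mathbb X)^T$. The constraint may also be absent.

**Assumption 1 (Convex problem).** The set $\mathbb X\subset\mathbb R^n$, $n\ge2$, is compact and convex with nonempty interior. The set $\mathbb Y$ is compact and convex, and $\Phi$ is convex.

**Assumption 2 (Quadratic growth).** There are a Euclidean norm $|\cdot|$ on trajectories and $\kappa\ge1$ such that $|z|^2\le\Phi(z)\le\kappa|z|^2$.

Every positive definite quadratic cost, discounted or not, has $\kappa=1$. The cost may be nonsmooth and $A$ may be unstable. We write $\mu$ for the uniform distribution on $\mathbb X$ and $\bar x$ for its mean.

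### Covering-based lookups and their limitations

A nearest-neighbor policy needs a stored state close to the query. In high dimension, polynomially many samples leave a typical query far from all of them. We will reconstruct the *average* solution near the query from solutions that are far away.

The shape of $\mathbb X$ matters for this task. Problem (1) must be feasible throughout $\mathbb X$, so the natural choices are feasible or control invariant sets, which are seldom boxes.

## 3. Offline solution strategy

Following Castellano et al. (2025), the data come from a conservative problem. Fix a norm $\|\cdot\|$ on the space containing $\mathbb Y$, with closed $\varepsilon$-ball $\mathbb B_\varepsilon$, and let

$$\mathbb Y_{-\varepsilon}\triangleq\{y:\ y+\mathbb B_\varepsilon\subseteq\mathbb Y\}.$$

Let $J(x,\varepsilon)$ be the value of (1) with $\mathbb Y_{-\varepsilon}$ in place of $\mathbb Y$. In contrast with their formulation, this tightens the input constraints too.

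**Assumption 3 (Conservative problem is feasible).** For every $x\in\mathbb X$ the solver returns an optimal trajectory $z^\star(x)$ of the conservative problem. The map $z^\star$ is measurable and $\bar J\triangleq\int J(x,\varepsilon)\,d\mu(x)<\infty$.

Two numbers describe the constraint. The first is the diameter $\Delta$ of $\mathbb Y$ in $\|\cdot\|$. The second is the least $\chi$ for which some Euclidean norm satisfies $\|y\|\le|y|_E\le\chi\|y\|$. By John's theorem $\chi\le\sqrt{\dim\mathbb Y}$. If $\|\cdot\|$ is the maximum of $2T$ Euclidean stage norms, then $\chi\le\sqrt{2T}$.

Besides random states, we solve at $n+1$ fixed *anchors*. They make every plan start exactly at the query.

**Lemma 1 (Anchors).** *Under Assumptions 1–3 there are affinely independent $a_0,\dots,a_n\in\mathbb X$, depending only on $\mathbb X$, whose barycentric coordinates $\alpha_j$ satisfy $\sum_j|\alpha_j(x)|\le6n^2$ on $\mathbb X$, and for which $J(a_j,\varepsilon)\le3\bar J$.*

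The proof is in Appendix B.1. We write $\mathcal I(x)\triangleq\sum_j\alpha_j(x)z^\star(a_j)$, which is a trajectory starting at $x$.

## 4. Nonparametric policy

We need a random neighbor $\xi'$ of a state $\xi$. Its conditional mean should be affine in $\xi$, so that averaging respects the dynamics. Averaging over it should also be close to an operator of low rank, so that it can be estimated from few samples. Every convex body admits such a neighbor.

**Theorem 1 (Averaging operator).** *Let $\mu$ be any log-concave probability measure on $\mathbb R^n$ with mean $\bar x$, and let $\rho\in(0,1)$. There is an exchangeable pair $(\xi,\xi')$ with marginals $\mu$ such that:*

1. *$\mathbb E[\xi'-\bar x\mid\xi]=\rho(\xi-\bar x)$.*
2. *The operator $\mathcal Pf(x)=\mathbb E[f(\xi')\mid\xi=x]$ is compact and positive semidefinite on $L^2(\mu)$.*
3. *For every real $k\ge0$, at most $3(4n+1)^{2k}$ eigenvalues of $\mathcal P$, counted with multiplicity, are at least $\rho^k$.*

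The proof is in Appendix B.2. The pair comes from a diffusion whose curvature is at least $1/2$ and whose mean squared distance between independent points is at most $2n$. Neither bound depends on the shape or conditioning of $\mu$.

Fix parameters $0<\zeta\le h\le1$ and take $\rho=1/(1+h)$. Let $(\lambda_l,\phi_l)_{l\le M}$ be orthonormal eigenpairs of $\mathcal P$ for all eigenvalues $\lambda_l\ge\rho\zeta$, with $\phi_1=1$. Set

$$\omega\triangleq\Big(\frac{\zeta}{14n^2}\Big)^2,\qquad \mathbb G\triangleq\Big\{x:\ \sum_{l\le M}\phi_l(x)^2\le M/\omega\Big\},$$

$$K(x,x')\triangleq\mathbf 1_{\mathbb G}(x')\Big[1+(1+h)\sum_{l=2}^M\lambda_l\phi_l(x)\phi_l(x')\Big].$$

The indicator discards samples that would receive very large weights. By Markov's inequality, $\mu(\mathbb G^c)\le\omega$.

**Definition 1 (Nonparametric policy).** Given the anchor solutions and a dataset $\mathcal D=\{(x^i,z^\star(x^i))\}_{i\le N}$, the policy started at $x$ applies the inputs of

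$$z^\pi(x)\triangleq\mathcal I(x)+\frac1N\sum_{i=1}^NK(x,x^i)\big(z^\star(x^i)-\mathcal I(x^i)\big). \tag{2}$$

Its cost is $J^\pi(x)\triangleq\Phi(z^\pi(x))$.

Each difference in (2) is a trajectory starting at the origin. Hence $z^\pi(x)$ is an exact trajectory starting at $x$, even for unstable $A$.

**Remark 1 (The weights do not depend on the control problem).** Given $h$ and $\zeta$, they depend only on $\mathbb X$, the stored states and the query. A new sample adds one term to the average, with no retraining. The weights are computed once from the initial state, so the policy is not a stationary feedback law.

From now on the $x^i$ are independent samples from $\mu$. Expectations, probabilities and $L^2$ norms are taken over the data and an independent query $x\sim\mu$. Let $z^\circ$ equal $z^\star$ on $\mathbb G$ and $z^\star(a_0)$ elsewhere. Every value of $z^\circ$ is a solver output.

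**Theorem 2 (Policy evaluation).** *Under Assumptions 1–3, let $N\ge M/\omega^2$ and define $\mathbf e$ by*

$$z^\pi=\mathcal Pz^\circ+h(\mathcal Pz^\circ-\mathbb Ez^\circ)+\mathbf e. \tag{3}$$

*Let $L$ be any linear map into a Euclidean space. If a vector $c$ and a number $R$ satisfy $\|Lz^\star-c\|_{L^2}\le R$ and $\max_j|Lz^\star(a_j)-c|\le R$, then $\|L\mathbf e\|_{L^2}\le4\zeta R$.*

The proof is in Appendix B.3. The first term of (3) is an average of solver outputs, so convexity controls its cost and feasibility. The other two terms are small.

### 4.1 Guaranteeing feasibility

**Proposition 1 (Feasibility over the whole horizon).** *In the setting of Theorem 2, if $h\le\varepsilon/(2\Delta)$, then*

$$\mathbb P\big(Cz^\pi(x)\notin\mathbb Y\big)\le(8\zeta\chi\Delta/\varepsilon)^2 .$$

The proof is in Appendix B.4. Half of the margin absorbs the second term of (3), and the other half absorbs $\mathbf e$. The whole plan is known at time zero, so an infeasible plan can be detected before any input is applied.

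### 4.2 Bounded suboptimality

**Proposition 2 (Performance guarantee).** *In the setting of Theorem 2, $\mathbb EJ^\pi(x)\le(1+120\kappa h)\bar J$.*

The proof is in Appendix B.5. The benchmark is the conservative problem. If $J(x,\varepsilon)\le J(x)+L_0\varepsilon$, as Castellano et al. (2025) assume for their erosion, then $\bar J\le\mathbb EJ(x)+L_0\varepsilon$ gives the comparison with (1).

## 5. Algorithm and sample complexity

> **Algorithm 1: Data collector**
>
> **Input:** $0<\zeta\le h\le1$.
>
> 1. Set $k=1+\log(1/\zeta)/\log(1+h)$ and $N=\lceil3(4n+1)^{2k}(14n^2/\zeta)^4\rceil$.
> 2. Solve the conservative problem at the anchors and at $N$ independent uniform states.
>
> **Output:** the policy (2).

**Theorem 3 (Sample complexity).** *Let Assumptions 1–3 hold and let $\beta,\delta\in(0,1/2]$. The constants in $O(\cdot)$ below are absolute.*

1. *With $h=\zeta=\beta/(120\kappa)$, Algorithm 1 makes $n^{O((\kappa/\beta)\log(\kappa/\beta))}$ solver calls and*
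$$\mathbb EJ^\pi(x)\le(1+\beta)\bar J.$$
2. *With $h=\min\{\beta/(120\kappa),\,\varepsilon/(2\Delta)\}$ and $\zeta=h\sqrt\delta/(4\chi)$, it makes $n^{O(h^{-1}\log(\chi/(h\delta)))}$ calls. The same cost bound holds, and $Cz^\pi(x)\in\mathbb Y$ with probability at least $1-\delta$.*

*Proof.* Since $\rho\zeta=\rho^k$, Theorem 1 gives $M\le3(4n+1)^{2k}$, and so $N\ge M/\omega^2$. Also $k\le1+2h^{-1}\log(1/\zeta)$, so $N+n+1=n^{O(h^{-1}\log(1/\zeta))}$. Apply Propositions 1 and 2. ∎

Part 1 makes no claim about constraints. For fixed $\beta,\delta,\kappa$ and $\varepsilon/\Delta$, part 2 is polynomial in $n$ when $\chi$ is bounded. For state and input constraints with any erosion norm, it is at most $n^{O(\log((n+m)T))}$.

**On computing the weights.** For $\mathbb X=[-1,1]^n$ one can take $\mathcal P=\rho^{-\mathcal L}$, where $\mathcal L=\frac12\sum_j\partial_j(1-x_j^2)\partial_j$ generates the Legendre diffusion. Its eigenfunctions are products of Legendre polynomials of degrees $d_j$, with eigenvalues $\rho^{\sum_jd_j(d_j+1)/2}$. The anchors can be the origin and the coordinate vectors divided by $n+1$. The policy is then computable in polynomial time for fixed $h$ and $\zeta$. For general $\mathbb X$ we have no efficient way to compute the $\phi_l$, and Theorem 3 bounds only the amount of data.

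## 6. Lower bounds

A *method with $N$ calls* knows $\mathbb X$, $A$ and $B$. It picks $N$ initial states, possibly adaptively and at random, and receives their optimal trajectories and costs. It then outputs a possibly randomized policy, with no other access to $\Phi$ or $\mathbb Y$. This model includes (2) and the lookup rule of Castellano et al. (2025). It excludes online solvers.

All examples have $T=1$, $A=0$, $B=0$ and $\mathbb X$ the Euclidean unit ball. A trajectory is then just a pair $(x,u)$.

**Theorem 4 (The exponent is optimal).** *Fix an integer $k\ge2$, let $n$ be sufficiently large in terms of $k$, and let $m=200k^4n$. For every method with at most $n^{k-1}$ calls there is a problem satisfying Assumptions 1–3, with $\kappa=40$, $\chi=1$, $\Delta\le4$ and $\varepsilon=\log k/(8k)$, on which*

$$\mathbb EJ^\pi(x)\ge\Big(1+\frac{\log k}k\Big)\bar J\qquad\text{and}\qquad\mathbb P\big(Cz^\pi(x)\notin\mathbb Y\big)\ge\frac12 .$$

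The proof is in Appendix B.6. The cost is built from the convex hull of the graph of a random polynomial map of degree $k$. An input that is uncorrelated with this map pays a factor $k^{2/k}$.

For $\beta\le0.1$, the choice $k=\lceil\beta^{-1}\log(1/\beta)\rceil+1$ gives $\log k/k>\beta$. Combining Theorems 3 and 4, the minimax number of solves for expected relative gap $\beta$, over problems with $\kappa\le40$ and for large $n$, is

$$n^{\Theta\left(\beta^{-1}\log(1/\beta)\right)}.$$

For fixed $\chi$ and $\delta<1/2$, the exponent $(\Delta/\varepsilon)\log(\Delta/\varepsilon)$ for feasibility is optimal in the same way.

The restrictions in Theorem 3 are also needed.

**Proposition 3 (Three sources of exponential complexity).** *Let $n$ be sufficiently large, let $N\le e^{n/64}$, and let there be no constraint.*

1. *There is a quadratic cost for which every policy that applies a convex combination of $N$ stored optimal inputs has $\mathbb EJ^\pi(x)\ge\frac54\bar J$.*
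2. *For every method with $N$ calls there are a convex cost with $m=1$ and $\kappa=5$, and a state $x^\ast$, at which the expected cost is at least $\frac54J(x^\ast)$.*
3. *For every method with $N$ calls there is a nonconvex cost with $m=100n$, Lipschitz on bounded sets uniformly in $n$, for which $\mathbb EJ^\pi(x)\ge\frac54\bar J$.*

The proof is in Appendix B.7. Part 1 applies to every nearest-neighbor rule. Parts 2 and 3 show that exponential data is unavoidable in the generality considered by Castellano et al. (2025).

## 7. Conclusions & Future work

For linear MPC with convex costs comparable to a quadratic, average-case near-optimality requires polynomially many stored solutions on every convex set of initial states. The exponent is determined up to a constant factor. It is large, so the result concerns scaling and does not establish a practical speed-up. Future work includes efficient weights for general convex sets, stationary feedback under disturbances, and deciding whether the factor $\log\chi$ in the feasibility exponent is necessary.

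## References

- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- A. Bemporad, M. Morari, V. Dua, E. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica*, 2002.
- R. Berman, B. Berndtsson. Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties. *Ann. Fac. Sci. Toulouse*, 2013.
- P. Bizeul, B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
- L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.*, 1990.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- A. Castellano, S. Pan, E. Mallada. Data-driven acceleration of MPC with guarantees. arXiv:2511.13588, 2025.
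- G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.
- S. Chewi, A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*, 2023.
- D. Cordero-Erausquin, B. Klartag. Moment measures. *J. Funct. Anal.*, 2015.
- M. Fathi. Stein kernels and moment maps. *Ann. Probab.*, 2019.
- S. Gaubert, W. McEneaney, Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods. *CDC*, 2011.
- M. Hertneck, J. Köhler, S. Trimpe, F. Allgöwer. Learning an approximate model predictive controller with guarantees. *IEEE Control Syst. Lett.*, 2018.
- B. Klartag. Logarithmically-concave moment measures I. *Geometric Aspects of Functional Analysis*, 2014.
- A. Kolesnikov. Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures. *Discrete Contin. Dyn. Syst.*, 2014.
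- N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. *J. ACM*, 1993.
- D. Mayne. Model predictive control: recent developments and future promise. *Automatica*, 2014.
- E. Milman. Spectral estimates, contractions and hypercontractivity. *J. Spectral Theory*, 2018.
- S. Pan, A. Castellano, Z. Shen, E. Mallada. Memory–computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026a.
- S. Pan, A. Castellano, E. Mallada. Data-driven MPC with adaptively sampled non-expert demonstrations. arXiv:2609.22828, 2026b.
- D. Pfrommer et al. Improved sample complexity of imitation learning for barrier model predictive control. arXiv:2410.00859, 2024.
- A. Tokmak, C. Fiedler, M. Zeilinger, S. Trimpe, J. Köhler. Automatic nonlinear MPC approximation with closed-loop guarantees. arXiv:2312.10199, 2023.
- M. Wainwright. *High-Dimensional Statistics.* Cambridge, 2019.
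- F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 1997.
- J. Willems, P. Rapisarda, I. Markovsky, B. De Moor. A note on persistency of excitation. *Systems Control Lett.*, 2005.

## Appendix A. Known results used in the proofs

**(A1) Contraction** (Caffarelli, 2000; see Chewi and Pooladian, 2023, for this form). Let $e^{-U}$ and $e^{-V}$ be probability densities on $\mathbb R^n$ with $\nabla^2U\preceq bI$ and $\nabla^2V\succeq aI$, where $a,b>0$. The Brenier map, the unique gradient of a convex function pushing $e^{-U}$ to $e^{-V}$, is $\sqrt{b/a}$-Lipschitz. By mollification, this holds for $C^{1,1}$ potentials.

**(A2) Regularity** (Caffarelli, 1990). A strictly convex Alexandrov solution of $\det\nabla^2\psi=f$, with $f$ positive and locally Hölder, has locally Hölder second derivatives.

**(A3) Curvature** (Kolesnikov, 2014). Let $\psi,U,V$ be smooth, let $H=\nabla^2\psi\succ0$, and let $\nabla\psi$ push $e^{-U}$ to $e^{-V}$. The Bakry–Émery Ricci tensor of $(\mathbb R^n,H,e^{-U}dy)$ is

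$$\mathrm{Ric}_{ij}=\tfrac14\operatorname{tr}\big(H^{-1}\partial_iH\,H^{-1}\partial_jH\big)+\tfrac12\big(\nabla^2U+H\,\nabla^2V(\nabla\psi)\,H\big)_{ij}.$$

The first term is positive semidefinite.

**(A4) Diffusions** (Wang, 1997; Bakry et al., 2014). Consider a complete connected weighted Riemannian manifold with probability measure $\nu$ and $\mathrm{Ric}\ge\frac12$. The weighted Laplacian is essentially self-adjoint on $C_c^\infty$ and generates a reversible Markov semigroup $P_t$. For all points $y,y'$ and all $f\in L^2(\nu)$,

$$(P_tf(y))^2\le P_t(f^2)(y')\,\exp\Big(\frac{\operatorname{dist}(y,y')^2}{2(e^t-1)}\Big).$$

Every 1-Lipschitz function $r$ satisfies $\mathbb E_\nu e^{s(r-\mathbb E_\nu r)}\le e^{s^2}$ for all real $s$.

**(A5) Concentration** (Ball, 1997; Wainwright, 2019). If $\theta$ is uniform on $S^{n-1}$ and $|v|\le1$, then $\mathbb P(\langle v,\theta\rangle>t)\le e^{-nt^2/2}$ for $t>0$. The sphere has an $r$-net of size at most $(1+2/r)^n$. If $\gamma\sim N(0,I_m/m)$, then $\mathbb P(||\gamma|^2-1|>t)\le2e^{-mt^2/8}$ for $t\in(0,1)$.

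## Appendix B. Proofs

### B.1 Lemma 1

Let $\mathbb X'=\frac n{n+1}\bar x+\frac1{n+1}\mathbb X$, and let the $a_j$ be the vertices of a simplex of maximal volume in $\mathbb X'$. Replacing $a_j$ by $x'$ multiplies the volume by $|\alpha_j(x')|$, so $|\alpha_j|\le1$ on $\mathbb X'$.

Every $x\in\mathbb X$ equals $(n+1)x'-n\bar x$ with $x',\bar x\in\mathbb X'$. Hence $\sum_j|\alpha_j(x)|\le(n+1)(2n+1)\le6n^2$.

Each anchor is the centroid of a set $\frac n{n+1}\mathbb X+\frac1{n+1}x\subseteq\mathbb X$, whose measure is $(n/(n+1))^n\ge1/3$. The function $J(\cdot,\varepsilon)$ is convex and nonnegative, so Jensen's inequality gives $J(a_j,\varepsilon)\le3\bar J$. ∎

### B.2 Theorem 1

Translate so that $\bar x=0$. In Steps 1–3, assume that $\mu=e^{-V}dx$ with $V$ smooth and $aI\preceq\nabla^2V\preceq bI$ for some $0<a\le b$. The resulting bounds will not depend on $a$ or $b$.

**1. A potential whose gradient pushes its own density to $\mu$.** Such potentials are known to exist (Berman and Berndtsson, 2013; Cordero-Erausquin and Klartag, 2015). We include an argument that also gives the Hessian bounds we need.

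Let $\mathcal C$ be the set of $C^{1,1}$ functions with $\psi(0)=0$, $\nabla\psi(0)=0$ and $b^{-1}I\preceq\nabla^2\psi\preceq a^{-1}I$. It is convex, and compact for local $C^1$ convergence. For $\psi\in\mathcal C$, let $\nabla\varphi$ be the Brenier map from $\nu_\psi\propto e^{-\psi}$ to $\mu$. Applying (A1) to this map and to its inverse gives $b^{-1}I\preceq\nabla^2\varphi\preceq a^{-1}I$. If $y_0$ is the minimizer of $\varphi$, then

$$\mathcal F(\psi)\triangleq\varphi(\cdot+y_0)-\varphi(y_0)\in\mathcal C.$$

The map $\mathcal F$ is continuous. Indeed, $\psi_j\to\psi$ implies $\nu_{\psi_j}\to\nu_\psi$ in total variation. The maps $\nabla\varphi_j$ are equi-Lipschitz, and they are bounded at the origin because $\int\nabla\varphi_j\,d\nu_{\psi_j}=0$. Every locally uniform subsequential limit is the gradient of a convex function pushing $\nu_\psi$ to $\mu$, so it equals $\nabla\varphi$. The minimizers converge by uniform convexity.

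The Schauder–Tychonoff theorem gives a fixed point $\psi$. Write $\nu=\nu_\psi$. Then $\nabla\psi(\cdot-y_0)$ pushes $\nu$ to $\mu$, so it has mean zero. Integration by parts shows that $\nabla\psi$ has mean zero as well. Therefore

$$0=\int\langle\nabla\psi(y)-\nabla\psi(y-y_0),y_0\rangle\,d\nu(y)\ge|y_0|^2/b.$$

Thus $y_0=0$, and $\nabla\psi$ pushes $\nu$ to $\mu$.

Since $\nabla\psi$ is bi-Lipschitz, $\psi$ is an Alexandrov solution of $\det\nabla^2\psi=\mathrm{const}\cdot e^{V(\nabla\psi)-\psi}$. By (A2) and elliptic bootstrapping, $\psi$ is smooth.

**2. The diffusion.** The metric $H=\nabla^2\psi\succeq b^{-1}I$ is complete. By (A3) with $U=\psi$, the manifold $(\mathbb R^n,H,\nu)$ has $\mathrm{Ric}\succeq\frac12H$, so (A4) applies. Its generator is

$$\mathcal Lf=e^{\psi}\operatorname{div}(e^{-\psi}H^{-1}\nabla f).$$

The vector $H^{-1}\nabla\partial_j\psi$ is the $j$th coordinate vector, so $\mathcal L\partial_j\psi=-\partial_j\psi$. Both sides lie in $L^2(\nu)$. By essential self-adjointness, $\partial_j\psi$ belongs to the domain of $\mathcal L$. Hence $P_t\nabla\psi=e^{-t}\nabla\psi$.

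Let $(Y_t)$ be the stationary diffusion and let $\tau=\log(1/\rho)$. Set $(\xi,\xi')=(\nabla\psi(Y_0),\nabla\psi(Y_\tau))$. This pair is exchangeable and satisfies part 1. Since $\nabla\psi$ is a bijection, $\mathcal P$ is unitarily equivalent to $P_\tau\succeq0$.

**3. Counting eigenvalues.** We bound the heat trace through the Harnack inequality; compare Milman (2018). Integrating along a straight segment and using Cauchy–Schwarz gives

$$\operatorname{dist}(y,y')^2\le\langle\nabla\psi(y)-\nabla\psi(y'),y-y'\rangle.$$

Integration by parts gives $\mathbb E_\nu\langle\nabla\psi(y),y\rangle=n$, and we have $\mathbb E_\nu\nabla\psi=0$. So the 1-Lipschitz function

$$r(y)=\Big(\int\operatorname{dist}(y,y')^2\,d\nu(y')\Big)^{1/2}$$

satisfies $\mathbb E_\nu r^2\le2n$.

Take $e^t=4n+1$ and $c=1/(2(e^t-1))=1/(8n)$. Divide the Harnack inequality by its exponential factor, integrate over $y'$, and apply Jensen's inequality. This gives

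$$(P_tf(y))^2\le e^{cr(y)^2}\|f\|_{L^2(\nu)}^2.$$

Hence $\sum_l(P_tf_l(y))^2\le e^{cr(y)^2}$ for every orthonormal family $(f_l)$, and $\operatorname{tr}P_{2t}\le\mathbb E_\nu e^{cr^2}$.

Let $Z$ be an independent standard normal variable. The concentration bound in (A4) yields

$$\mathbb E_\nu e^{cr^2}=\mathbb Ee^{\sqrt{2c}\,Zr}\le\mathbb Ee^{\sqrt{2c}\,Z\,\mathbb E_\nu r+2cZ^2}=\frac{\exp\big(c(\mathbb E_\nu r)^2/(1-4c)\big)}{\sqrt{1-4c}}\le e^{4cn+4c}\le3.$$

With $p=2t/\tau$, the decreasingly ordered eigenvalues of $\mathcal P$ therefore obey

$$\lambda_l\le(3/l)^{1/p}. \tag{4}$$

If $\lambda_l\ge\rho^k$, then $l\le3\rho^{-kp}=3(4n+1)^{2k}$.

**4. General $\mu$.** Convolve $\mu$ with $N(0,s^2I)$, multiply the density by $e^{-s|x|^2}$, normalize, and recenter. The resulting measure $\mu_s$ satisfies the assumptions above with $a=2s$ and $b=s^{-2}+2s$. As $s\to0$, it converges weakly to $\mu$ with bounded second moments.

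Along a subsequence, the laws of the corresponding pairs converge to the law of an exchangeable pair with marginals $\mu$. For bounded continuous $f$, the relations

$$\mathbb E[f(\xi)(\xi'-\rho\xi)]=0,\qquad\mathbb E[f(\xi)f(\xi')]\ge0$$

pass to the limit, the first by uniform integrability. This gives part 1 and positivity.

Let $F$ be an $l$-dimensional space of bounded continuous functions that embeds injectively in $L^2(\mu)$. On $F$, the quadratic forms $\mathbb E[f(\xi)f(\xi')]$ and $\mathbb E[f(\xi)^2]$ converge along the subsequence. By (4) and the max–min principle, the minimum of their limiting ratio on $F$ is at most $(3/l)^{1/p}$. Bounded continuous functions are dense in $L^2(\mu)$, so the $l$th max–min value of the limiting operator obeys (4). These values tend to zero. Hence $\mathcal P$ is compact, and part 3 follows as in Step 3. ∎

### B.3 Theorem 2

Let $\mathcal Qf=\mathbb Ef+(1+h)\sum_{l=2}^M\lambda_l\langle f,\phi_l\rangle\phi_l$, so that $\|\mathcal Q\|\le2$. Centered affine functions have eigenvalue $\rho\ge\rho\zeta$, and $(1+h)\rho=1$. Thus $\mathcal Q$ fixes every affine function, including $\mathcal I$.

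Put $v=z^\star-\mathcal I$. The mean of $z^\pi$ over the data is

$$\mathcal I+\mathcal Q(v\mathbf 1_{\mathbb G})=\mathcal Q(\mathcal I+v\mathbf 1_{\mathbb G})=\mathcal Qz^\circ+\mathcal Q\big((\mathcal I-z^\star(a_0))\mathbf 1_{\mathbb G^c}\big).$$

Since $\sum_j\alpha_j=1$, Lemma 1 gives $|L\mathcal I-c|\le6n^2R$ on $\mathbb X$. We split $\mathbf e=\mathbf e_1+\mathbf e_2+\mathbf e_3$.

*Spectral truncation.* Let $\mathbf e_1=\mathcal Qz^\circ-(1+h)\mathcal Pz^\circ+h\mathbb Ez^\circ$. The operator acting on $z^\circ$ here vanishes on $\phi_1,\dots,\phi_M$. On their orthogonal complement its norm is at most $(1+h)\rho\zeta=\zeta$. Hence

$$\|L\mathbf e_1\|_{L^2}\le\zeta\|Lz^\circ-c\|_{L^2}\le\sqrt2\,\zeta R.$$

*Discarded samples.* Let $\mathbf e_2=\mathcal Q((\mathcal I-z^\star(a_0))\mathbf 1_{\mathbb G^c})$. Then

$$\|L\mathbf e_2\|_{L^2}\le2\cdot7n^2R\sqrt\omega=\zeta R.$$

*Sampling.* The remainder $\mathbf e_3$ is an average of $N$ independent centered terms. Orthonormality gives $\int K(x,x')^2d\mu(x)\le4M/\omega$ for every $x'$. Also $\|Lv\|_{L^2}\le7n^2R$. Therefore

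$$\|L\mathbf e_3\|_{L^2}^2\le\frac{4M}{\omega N}(7n^2R)^2\le\omega(14n^2R)^2=\zeta^2R^2.$$

The three norms sum to less than $4\zeta R$. ∎

### B.4 Proposition 1

The values of $Cz^\circ$ lie in the closed convex set $\mathbb Y_{-\varepsilon}$. So do $C\mathcal Pz^\circ$ and $C\mathbb Ez^\circ$. After applying $C$, the second term of (3) has norm at most $h\Delta\le\varepsilon/2$. Thus $Cz^\pi\in\mathbb Y$ whenever $\|C\mathbf e\|\le\varepsilon/2$.

Apply Theorem 2 to $L=C$ with the norm $|\cdot|_E$, any $c\in\mathbb Y$, and $R=\chi\Delta$. It gives $\mathbb E\|C\mathbf e\|^2\le(4\zeta\chi\Delta)^2$. Markov's inequality completes the proof. ∎

### B.5 Proposition 2

Let $y=\mathcal Pz^\circ$. Jensen's inequality and Lemma 1 give

$$\mathbb E\Phi(y)\le\mathbb E\Phi(z^\circ)\le(1+3\omega)\bar J\le(1+h)\bar J.$$

Since $\mathbb Ey=\mathbb Ez^\circ$, Assumption 2 then gives $\|y-\mathbb Ez^\circ\|_{L^2}\le\|y\|_{L^2}\le\sqrt{2\bar J}$. Theorem 2, with $L$ the identity, $c=0$ and $R=2\sqrt{\bar J}$, gives $\|\mathbf e\|_{L^2}\le8h\sqrt{\bar J}$.

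By (3), $z^\pi=(1-h)y+hy'$ with $y'=2y-\mathbb Ez^\circ+\mathbf e/h$. The bounds above give $\mathbb E|y'|^2\le(2\sqrt2+8)^2\bar J\le120\bar J$. By convexity and Assumption 2,

$$\mathbb E\Phi(z^\pi)\le(1-h)\mathbb E\Phi(y)+h\kappa\,\mathbb E|y'|^2\le(1+120\kappa h)\bar J.\qquad∎$$

### B.6 Theorem 4

Let $W$ be an $m\times n^k$ matrix with independent $N(0,1/m)$ entries. For unit vectors $\theta$, set $F(\theta)=W\theta^{\otimes k}$. Limits are taken as $n\to\infty$ with $k$ fixed, and they are uniform over methods.

**1. Inner products are preserved.** We claim that, with probability tending to one,

$$\big|\langle F(\theta),F(\theta')\rangle-\langle\theta,\theta'\rangle^k\big|\le1/k\quad\text{for all unit }\theta,\theta'. \tag{5}$$

Consider the $2k$-linear form

$$\big\langle(W^\top W-I)(v_1\otimes\dots\otimes v_k),\ v_{k+1}\otimes\dots\otimes v_{2k}\big\rangle.$$

Replacing one argument at a time shows that its largest absolute value on unit vectors is at most twice that on a $1/(4k)$-net. At a fixed tuple, polarization and (A5) show that its absolute value exceeds $1/(2k)$ with probability at most $4e^{-m/(32k^2)}$. There are at most $(1+8k)^{2kn}\le e^{4k^2n}$ tuples. Since $m=200k^4n$, the claim follows.

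**2. The problem.** Suppose (5) holds, so that $|F(\theta)|^2\le3/2$. Let $g$ be the gauge of

$$\mathcal B=\operatorname{conv}\big(\{(\theta,F(\theta)):|\theta|=1\}\cup\{(0,u):|u|\le1/2\}\big).$$

The set $\mathcal B$ lies in the ball of radius $\sqrt{5/2}$. Writing $x=|x|\theta$, subadditivity gives

$$g(x,u)\le|x|+2\big|u-|x|F(\theta)\big|\le(1+\sqrt6)|x|+2|u|\le4|(x,u)|.$$

Thus $\Phi=\frac52g^2$ is convex and satisfies Assumption 2 with $\kappa=40$. Impose the constraint $(x,u)\in\mathbb Y\triangleq\mathcal B+\mathbb B_\varepsilon$, with a Euclidean ball. Then $\Delta\le4$, $\mathcal B\subseteq\mathbb Y_{-\varepsilon}$, and $g\le1+4\varepsilon$ on $\mathbb Y$.

We have $g(x,u)\ge|x|$. Unit vectors are extreme points of the ball, so equality holds exactly when $u=|x|F(\theta)$. This pair lies in $\mathcal B$ when $|x|\le1$. Hence the solver returns $u=|x|F(\theta)$ with cost $\frac52|x|^2$, and $\bar J\le5/2$.

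**3. Uncorrelated inputs are costly.** Let $\sigma=k^{1/k}$. For $s\in[0,1]$, Young's inequality gives

$$\sigma s\le(\sigma s)^k/k+1-1/k=s^k+1-1/k.$$

The inequality $\sigma s\le s^k+1-1/k$ also holds for $s\in[-1,0]$, where $\sigma s\le-|s|\le s^k$.

Fix a unit vector $\theta$. By (5), the linear function $(x,u)\mapsto\sigma\langle\theta,x\rangle-\langle F(\theta),u\rangle$ is therefore at most one at every point $(\theta',F(\theta'))$. It is also at most one at $(0,u)$ for $|u|\le1/2$. So it is at most one on $\mathcal B$, and

$$g(x,u)\ge\sigma|x|-\langle F(\theta),u\rangle\qquad\text{for }x=|x|\theta. \tag{6}$$

**4. The method cannot predict $F$.** For any $W$, whether or not (5) holds, run the method on the answers given by the formulas of Step 2. Let $S$ be the span of the tensors $\theta_i^{\otimes k}$ of the queried directions. Let $\Pi$ be the orthogonal projection onto $S$.

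Conditionally on the answers and the method's randomness, the restriction of $W$ to $S^\perp$ keeps its original Gaussian law. This follows by induction on the queries. Each one reveals $W$ in at most one new direction, and that direction is determined by the past.

Let $x=|x|\theta$ be an independent uniform state, and let $\Sigma=\mathbb E[\theta^{\otimes k}(\theta^{\otimes k})^\top]$. With $\theta'$ an independent copy of $\theta$,

$$\|\Sigma\|_F^2=\mathbb E\langle\theta,\theta'\rangle^{2k}=\frac{(2k-1)!!}{n(n+2)\cdots(n+2k-2)}\le(k/n)^k.$$

Since $\dim S\le n^{k-1}$,

$$\mathbb E|\Pi\theta^{\otimes k}|^2=\mathbb E\operatorname{tr}(\Pi\Sigma)\le\sqrt{n^{k-1}(k/n)^k}\to0.$$

The conditional law of $W$ gives

$$1=\mathbb E|F(\theta)|^2=\mathbb E|W\Pi\theta^{\otimes k}|^2+\mathbb E|(I-\Pi)\theta^{\otimes k}|^2,$$

so $\mathbb E|W\Pi\theta^{\otimes k}|^2\to0$.

Let $u$ be the input that the policy applies at $x$. The variable $\langle W(I-\Pi)\theta^{\otimes k},u\rangle$ is conditionally centered Gaussian with variance at most $|u|^2/m$. Consequently $\langle F(\theta),u\rangle\mathbf 1_{\{|u|\le3\}}\to0$ in probability.

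**5. Conclusion.** We have $|x|\to1$ in probability. If $|u|>3$, then $g(x,u)>3/\sqrt{5/2}>\sigma$. If $|u|\le3$, we use (6). So, with probability $1-o(1)$, both (5) and $g(x,u)\ge\sigma-o(1)$ hold.

By averaging, some fixed $W$ satisfying (5) has $g(x,u)\ge\sigma-o(1)$ with probability $1-o(1)$. For this problem,

$$\mathbb EJ^\pi(x)/\bar J\ge\sigma^2-o(1)\ge1+2\log k/k-o(1).$$

Finally, $\sigma\ge1+\log k/k>1+4\varepsilon$, so $(x,u)\notin\mathbb Y$ with probability $1-o(1)$. ∎

### B.7 Proposition 3

Write $x=|x|\theta$, and recall that $|x|\to1$ in probability under $\mu$.

**1.** Take $\Phi=|x|^2+|u-x|^2$. The optimal input is $u=x$, so stored inputs have norm at most one. By (A5), outside an event of probability $Ne^{-n/32}\to0$, all of them have inner product at most $1/4$ with $\theta$. Any convex combination $u$ then satisfies $|u-x|\ge|x|-1/4$. The expected excess cost is at least $9/16-o(1)$, while $\bar J\le1$.

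**2.** Draw a unit vector $v$ and a sign $s$ uniformly, and take

$$\Phi=\max\{|(x,u)|,\ 2\langle v,x\rangle-su\}^2.$$

If $\langle v,x\rangle\le|x|/2$, the solver returns $u=0$ with cost $|x|^2$. Run the method on answers of this form, so that its queries are independent of $(v,s)$. With probability at least $1-Ne^{-n/8}$, all these answers are correct, for both signs.

On that event, the input applied at $x^\ast=v$ does not depend on $s$. With probability at least one half it has $su\le0$, and then it costs at least $4$. The expected cost is thus at least $2-o(1)$. The input $u=3s/4$ shows that $J(v)\le25/16$, and $2>\frac54\cdot\frac{25}{16}$. Averaging yields a fixed pair $(v,s)$.

**3.** Let $\{v_j\}$ be a $1/4$-net of $S^{n-1}$ of size at most $9^n$. Let the $w_j$ be independent and uniform on $S^{m-1}$. Let $\mathcal R$ be the union of the rays $\{t(v_j,w_j):t\ge0\}$, and take

$$\Phi=|x|^2+\operatorname{dist}((x,u),\mathcal R)^2.$$

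Then $J(x)\le\frac{17}{16}|x|^2$. With ties broken by index, a solver call reveals only the label $w_j$ of the net point closest to the queried direction.

Let $u$ be the input applied at an independent uniform state. By (A5), outside an event of probability $Ne^{-n/32}+9^ne^{-m/32}\to0$, every revealed index has $\langle v_j,x\rangle\le|x|/4$, and every other index has $\langle w_j,u\rangle\le|u|/4$. In both cases,

$$\langle v_j,x\rangle+\langle w_j,u\rangle\le\sqrt{17/16}\,|(x,u)|.$$

Since $|(v_j,w_j)|^2=2$, it follows that $\operatorname{dist}((x,u),\mathcal R)^2\ge\frac{15}{32}|x|^2$. The expected cost, averaged over the labels, is therefore at least $(47/34-o(1))\bar J$, which exceeds $\frac54\bar J$ for large $n$. Some fixed choice of labels attains this bound. ∎
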